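# BOUNDED-DEGREE ROOTED TREE AND APPROXIMABILITY UNDER HARD CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the Maximum-Weight Bounded-Degree Rooted Tree Problem can be approximated on general undirected graphs with $n$ nodes, when the weights are nonnegative, every capacity is at least three, and no capacity may be exceeded. A deterministic polynomial-time algorithm with ratio $n^{O(1/\log\log n)}$ is given. The exponent is shown to be optimal up to a constant factor, even for unit weights and any fixed uniform capacity $d\ge3$, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. Both bounds also hold for the undirected Maximum Binary Tree problem, and for the Maximum Degree-Bounded Connected Subgraph problem with degree bound at least three. The earlier ratios for these two problems were of order $n^{1-o(1)}$.

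**Keywords:** Bounded-Degree Rooted Tree; Maximum Binary Tree; Approximation Algorithm; Tree-Width; Hardness of Approximation

**Mathematics Subject Classification.** 05C85, 68Q17, 68W25, 90C27

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes, a *root* $r$, and a positive integer *capacity* $c_v$ at each node $v$. A subgraph is *bounded* if each of its nodes $v$ has degree at most $c_v$ in it. The *Maximum Bounded-Degree Rooted Tree (MBDRT)* problem asks for a bounded tree that contains $r$ and has as many nodes as possible. In the *Maximum-Weight Bounded-Degree Rooted Tree Problem (MWBDRTP)*, the edges carry weights and the total weight of the tree is maximized. This paper is concerned with approximation algorithms for these problems that respect every capacity.

The problems model video streaming in a peer-to-peer network whose upload capacities are too small to serve every peer. Kerivin, Leblet, Simon and Zhou [11] proved NP-hardness and solved the unweighted problem on trees and on complete graphs. Kerivin and Zhao [12] studied the associated polytope and described it by totally dual integral systems on trees and on cycles. These works leave open what can be guaranteed on an arbitrary graph.

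On the algorithmic side, the strongest results on degree-bounded trees allow the capacities to be exceeded. This is the case for spanning and Steiner trees [8, 20], and for trees that must reach a given number of terminals [13]. Such results do not give a comparable guarantee under hard capacities. For instance, a complete ternary tree with $N$ nodes has maximum degree four, yet its subtrees of maximum degree three have only $O(N^{\log_3 2})$ nodes. Hard capacities are treated in [21] for forests, where connectivity is not required.

Two unrooted versions have been studied under hard capacities. The *Maximum Degree-Bounded Connected Subgraph (MDBCS)* problem, which appears in the list of Garey and Johnson [9], asks for a bounded connected subgraph of maximum edge weight. For a uniform capacity $d$, Amini, Peleg, Pérennes, Sau and Saurabh [2] obtained ratio $O(nd/\log n)$ for unit weights and $O(n)$ for nonnegative weights, and they excluded every constant ratio unless $\mathrm P=\mathrm{NP}$. The *Maximum Binary Tree (MBT)* problem asks for a largest tree of maximum degree three. For undirected graphs, Chandrasekaran, Grigorescu, Istrate, Kulkarni, Lin and Zhu [4] obtained ratio $O(n/\log n)$, and they excluded ratio $\exp(\log^{0.63}n)$ unless NP has quasi-polynomial-time algorithms. We know of no published ratio $n^{1-\Omega(1)}$ on general graphs for any of these four problems.

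We close this gap when all capacities are at least three and all weights are nonnegative. Each of the four problems then has a deterministic polynomial-time algorithm with ratio
$$n^{O(1/\log\log n)}$$
(Theorems 5.1 and 5.2). For each fixed uniform capacity $d\ge3$ there is a $\delta>0$ such that ratio $n^{\delta/\log\log n}$ cannot be reached in polynomial time, unless NP is contained in $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$ (Theorem 6.1). Capacities one and two are not covered. With capacity two everywhere, the unrooted tree problem is Longest Path.

The algorithm places prizes on the nodes and repeatedly *coarsens* them. One round replaces disjoint trees of prize at least $t$ by prizes about $t$ times smaller on their centers. The graph itself does not change. The main point is that the trees can be chosen so that a round loses only an absolute constant factor, whatever the value of $t$. A round takes polynomial time for $t\approx(\log n)^{1/4}$, and then $O(\log n/\log\log n)$ rounds suffice.

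The paper is organized as follows. Section 2 introduces node prizes and two elementary lemmas. Section 3 defines clusterings and compares the prizes before and after clustering. The coarsening theorem is proved in Section 4, and the approximation algorithms are derived from it in Section 5. Section 6 gives the lower bound.

We end this introduction with notation, for which we mostly follow [6]. Logarithms are in base two. For node sets $X$ and $Y$, an $X$-$Y$ path meets $X$ only in its first node and $Y$ only in its last node, and it may consist of a single node. Disjoint subgraphs are node-disjoint. For $\mathbf p\in\mathbb Z_+^V$ and a node set or subgraph $X$, we write $p(X)$ for the sum of $p_v$ over the nodes of $X$. An algorithm has *ratio* $\rho$ if it always returns a feasible solution whose value is at least $1/\rho$ times the optimum.

Connected components can be treated separately, and a capacity larger than $n$ can be lowered to $n$. We work under the following assumption throughout.

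**Assumption 1.** *Graph $G$ is simple and connected, and $3\le c_v\le n$ for all $v\in V$.*

## 2. Bounded trees and node prizes

A *prize vector* is a vector $\mathbf p\in\mathbb Z_+^V$ with $p_v\le c_v$ for all $v$. In particular, $p(V)\le n^2$. We put
$$\tau(\mathbf p)=\max\{p(T): T\text{ is a bounded tree of }G\}.$$
The trees in this definition need not contain $r$. The first lemma shows that this matters little.

**Lemma 2.1.** *Let $X\subseteq V$ induce a connected subgraph, let $u\in X$, and let $T$ be a bounded tree of $G[X]$. One can find in polynomial time a bounded tree $T'$ of $G[X]$ that contains $u$, has degree at most $c_u-1$ at $u$, and satisfies $p(T')\ge\frac23p(T)$. The same holds with nonnegative edge weights in place of prizes.*

*Proof.* Take a $u$-$V(T)$ path in $G[X]$, and let $v$ be its last node. If $v$ has degree $c_v\ge3$ in $T$, delete the least valuable component of $T-v$ together with its edge to $v$. This loses at most a third of the value. Then add the path. □

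A node $v$ of a bounded tree $T$ is *crowded* in $T$ if $\deg_T(v)>2c_v/3$. A node of degree at most two is never crowded. A node that is not crowded can receive $\lceil c_v/3\rceil$ more edges.

**Lemma 2.2.** *If a bounded tree has $L\ge2$ leaves, then it has fewer than $L$ crowded nodes, and their capacities sum to at most $4L$.*

*Proof.* The sum of $\deg(v)-2$ over the nodes of degree at least three equals $L-2$. A crowded node has degree at least three, and it satisfies $c_v\le4(\deg(v)-2)$. Indeed, $c_v\le4$ if $\deg(v)=3$, and $c_v<\frac32\deg(v)\le4(\deg(v)-2)$ if $\deg(v)\ge4$. □

## 3. Clusterings

In this section and the next one, a prize vector $\mathbf p$ and an integer $t\ge9$ are fixed.

A *cluster* is a triple $(Q,\hat Q,z)$, where $Q$ is a bounded tree with $p(Q)\ge t$, $\hat Q$ is a tree of $G$ that contains $Q$, and $z$ is a node of $Q$ called the *center*. The tree $\hat Q$ need not be bounded. The components of $\hat Q-z$ are the *branches* of the cluster, and the *value* of a branch $B$ is $p(B\cap Q)$. We require that every branch has value less than $t$ and at most $p(Q)/2$.

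A *clustering* $\mathcal C$ is a family of clusters whose trees $\hat Q$ are pairwise disjoint. It defines a vector $\mathbf p^{\mathcal C}$ by
$$p^{\mathcal C}_z=\lfloor p(Q)/t\rfloor\quad\text{for all }(Q,\hat Q,z)\in\mathcal C,$$
all other entries being zero. At most $c_z$ branches have positive value, so $p(Q)\le c_z+c_z(t-1)=c_zt$. Hence $\mathbf p^{\mathcal C}$ is a prize vector. Moreover,
$$p^{\mathcal C}(V)\le p(V)/t.\tag{1}$$

### 3.1. Construction

**Lemma 3.1.** *Let $F$ be a bounded forest whose components all have prize at least $t$. Let $\hat F\supseteq F$ be a rooted forest of $G$, each of whose components contains exactly one component of $F$. One can partition the nodes of $\hat F$, in polynomial time, into subtrees $\hat Q$ that form a clustering with $Q=\hat Q\cap F$. Moreover, if the set $D$ of descendants of a non-root node $u$, including $u$, satisfies $p(D\cap F)<t$, then $D$ and the parent of $u$ lie in one cluster.*

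*Proof.* Count only the prizes of nodes of $F$, and scan each component of $\hat F$ from the leaves upwards. Whenever the remaining subtree at a node $z$ has prize at least $t$, detach it and take $z$ as its center. At least one piece is detached. If a part containing the root is left over, it has prize less than $t$ and contains the parent of the center of some piece. Add it to that piece.

Every branch now has value less than $t$, which is at most half the prize of the piece if that prize is at least $2t$. In a piece of prize less than $2t$, move the center to a weighted centroid. Its branches have at most half the prize, and hence less than $t$.

The graph $Q=\hat Q\cap F$ is an intersection of two subtrees of a tree, so it is a tree. It contains the center, since otherwise a single branch would carry all the prize. Finally, no piece is ever detached at a node of a set $D$ as in the statement. □

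### 3.2. Comparison of the two prize vectors

The next lemma turns the new prizes back into old ones.

**Lemma 3.2.** *Given a clustering $\mathcal C$ and a bounded tree $T$, one can find in polynomial time a bounded tree of prize at least $t\,p^{\mathcal C}(T)/45$.*

*Proof.* Let $k=p^{\mathcal C}(T)>0$, and write $Q_z$ for the bounded tree of the cluster with center $z$. Prune $T$ until all its leaves are centers. If only one node $z$ remains, return $Q_z$.

Otherwise let $L$ be the number of leaves, $Y$ the set of crowded nodes of $T$, and $Z$ the set of centers in $T$ that are not crowded. All leaves belong to $Z$. By Lemma 2.2, we have $|Y|<|Z|$ and $p^{\mathcal C}(Y)\le4L\le4p^{\mathcal C}(Z)$. Hence $p^{\mathcal C}(Z)\ge k/5$.

For $z\in Z$, let $b_z$ be the number of nodes of $Y$ in $Q_z$. Obtain $Q'_z$ from $Q_z$ by deleting each component of $Q_z-z$ that meets $Y$. We claim that
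$$p(Q'_z)\ge\tfrac13p(Q_z)+\tfrac23t(1-b_z).\tag{2}$$
For $b_z=0$ this follows from $p(Q_z)\ge t$. For $b_z=1$ at least half of the prize remains. For $b_z\ge2$ we have $p(Q'_z)\ge\max\{0,p(Q_z)-b_zt\}\ge\frac13(p(Q_z)-b_zt)$, which implies (2).

Since $\sum_{z\in Z}b_z\le|Y|<|Z|$, summing (2) gives
$$\sum_{z\in Z}p(Q'_z)\ge\tfrac13\sum_{z\in Z}p(Q_z)\ge tk/15.$$

Root each $Q'_z$ at $z$. Every component of $Q'_z-V(T)$ hangs from a parent $v$ that lies in $T$ and is not crowded. At most $c_v$ components hang from $v$. Attach the $\lceil c_v/3\rceil$ most valuable of them to $T$, or all of them if there are fewer. The result is a bounded tree that contains at least a third of the prize of the trees $Q'_z$. □

For the opposite direction, we measure how much of a clustering a tree touches. We say that $T$ *meets* a cluster $(Q,\hat Q,z)$ if it meets $\hat Q$. The *exposed value* $e$ of such a cluster is $p(Q)$ if $z$ lies in $T$. Otherwise it is the total value of the branches that $T$ meets. Define
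$$\operatorname{ex}(\mathcal C,T)=\sum_{\text{clusters met by }T}(e+t).$$

**Lemma 3.3.** *Every bounded tree $T$ satisfies $\operatorname{ex}(\mathcal C,T)\le6t\,\tau(\mathbf p^{\mathcal C})$.*

*Proof.* For a cluster with center $z$ that is met by $T$, put $\eta_z=\max\{1,\lfloor e/t\rfloor\}$. Then $\eta_z\le p^{\mathcal C}_z$ and $e+t\le3t\eta_z$. It therefore suffices to build a bounded tree whose $\mathbf p^{\mathcal C}$-prize is at least $\frac12\sum\eta_z$.

If $z$ lies in $T$, mark $z$. Otherwise $T$ meets at least $\eta_z$ branches, because each branch has value less than $t$. In $\eta_z$ of these branches, mark a node of $T$ that is closest to $z$ in $\hat Q$. The path of $\hat Q$ from such a node to $z$ contains no other node of $T$.

Let $T_0$ be the smallest subtree of $T$ that contains all marked nodes. Its leaves are marked, so at least half of the marked nodes have degree at most two in $T_0$. Call these nodes *free*. For each cluster whose center is outside $T$ and which has a free node, add to $T_0$ the path from one of its free nodes to its center. These paths are disjoint and all capacities are at least three, so we obtain a bounded tree.

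Let $m_1$ be the number of marked centers, and let $m_2=\sum_{z\notin T}\eta_z$ be the number of other marked nodes. At least $(m_2-m_1)/2$ of the latter are free. Each added center has a $\mathbf p^{\mathcal C}$-prize at least as large as the number of free nodes in its cluster. The new tree thus collects at least
$$\sum_{z\in T}\eta_z+\frac{m_2-m_1}{2}\ \ge\ \frac12\sum_z\eta_z.\qquad\square$$

## 4. Coarsening

The following theorem is the main step of the paper.

**Theorem 4.1.** *In time $2^{O(t^3\log t)}n^{O(1)}$ one can find either a bounded tree of prize $\tau(\mathbf p)$, or a nonzero prize vector $\mathbf p'$ such that*

1. *$p'(V)\le3p(V)/t$;*
2. *$\tau(\mathbf p)\le235\,t\,\tau(\mathbf p')$;*
3. *every bounded tree $T$ can be turned in polynomial time into a bounded tree $T'$ with $p(T')\ge t\,p'(T)/135$.*

In view of Section 3, we need a few clusterings whose exposure accounts for the prize of every bounded tree. We first extract trees that have spare capacity at all their nodes. Once no more can be found, the rest of the graph contracts to a graph of small tree-width, on which two subproblems are solved. The proof of Theorem 4.1 is given at the end of the section.

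### 4.1. Cores and contractions

A *core* is a pair $(K^1,K^2)$ of bounded trees, each of prize at least $t$, such that every node of $K^1\cup K^2$ is a non-crowded node of at least one of the two trees. The two trees may overlap.

Let $H$ be an induced subgraph of $G$, and let $R$ be the set of its nodes of positive prize. Each of the following configurations in $H$ gives a core.

* A *comb* is a path $P$ together with $2t$ disjoint $R$-$V(P)$ paths. Let $K^1$ consist of $P$ and $t$ of these paths, and let $K^2$ consist of $P$ and the other $t$. Both trees have maximum degree at most three, and each node has degree at most two in one of the trees that contain it.
* A *fan* is a node $v$ with $c_v\ge2t$ together with $2t$ paths from $v$ to $R\setminus\{v\}$ that share only $v$. Let each of $K^1$ and $K^2$ consist of $t$ of these paths.

Suppose that $H'$ arises from $H$ by contracting disjoint connected node sets and deleting loops and parallel edges. Each node of $H'$ is then either *original* or *contracted*. Subgraphs of $H$ have *images* in $H'$, and node sets of $H'$ have *preimages* in $H$.

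**Lemma 4.2.** *In polynomial time one can find either a core in $H$, or a graph $H'$ obtained from $H$ by contracting disjoint connected sets of prize zero, such that*

1. *every bounded tree of $H$ with at most one leaf of prize zero has maximum degree at most $2t$;*
2. *every contracted node has degree less than $2t$ in $H'$;*
3. *every tree $Q$ of $H'$ can be lifted in polynomial time to a tree of $H$ inside the preimage of $V(Q)$, which contains the original nodes of $Q$ with their degrees unchanged, and in which all other nodes have degree at most three;*
4. *$H'$ has tree-width less than $4t^2$.*

The contraction behind a minimum separator used below is in the spirit of the treatment of clique minors in [18], with a path in the role of the clique. The splitting of a path along a bramble is due to Reed and Wood [17].

*Proof of Lemma 4.2.* Put $k=2t$. Search for a fan by maximum-flow computations. If there is none, then (1) holds, since a node of degree greater than $k$ in such a tree would be the center of a fan.

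Start with $H'=H$ and repeat the following step. Compute a depth-first search forest of $H'$, and call a path *vertical* if it is a subpath of a root-to-leaf path. For each vertical path $P$ with at least two nodes, compute the maximum number $\mu(P)$ of disjoint $R$-$V(P)$ paths in $H'$.

Suppose that some $\mu(P)$ is at least $k$. Take a path $\tilde P$ of $H$ that stays in the preimage of $V(P)$ and visits the preimage of each node of $P$. The preimages of the $k$ disjoint paths are disjoint and connected, and each meets both $R$ and $\tilde P$. So $H$ contains a comb, and we return the corresponding core.

Otherwise, use minimum-cut computations to look for such a path $P$ and a set $S$ that is disjoint from $P$, has $|S|=\mu(P)$, and meets every $R$-$V(P)$ path. If there is no such pair, stop. If there is one, contract the component $C$ of $H'-S$ that contains $P$. This component has no node of $R$, and the number of nodes decreases.

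The new node has all its neighbours in $S$, and later contractions do not increase its degree. This proves (2).

For (3), consider one contraction. Each of the $\mu(P)$ disjoint paths contains exactly one node of $S$, each node of $S$ lies on one of them, and the part of the path after that node lies in $C$. Suppose that a tree uses the contracted node, with neighbour set $S_0\subseteq S$. Replace that node by $P$ together with the subpaths from $S_0$ to $P$. The nodes of $C$ get degree at most three, and all other degrees are unchanged. Undoing the contractions in reverse order proves (3).

It remains to prove (4) when the procedure stops. A *bramble* is a family of connected node sets any two of which intersect or are joined by an edge. Its *order* is the least size of a node set meeting all its members. A graph has tree-width at least $j$ if and only if it has a bramble of order greater than $j$ [19]. So suppose that $H'$ has a bramble of order at least $k^2$.

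In a depth-first search forest, every connected set has a node that is an ancestor of all its other nodes. For two members of the bramble these top nodes are comparable, since the union of the two members is connected. Hence some root-to-leaf path meets all members.

Let $P_1$ be the shortest initial segment of this path such that the members meeting $P_1$ form a family $\mathcal B_1$ of order at least $k$. One more node raises the order by at most one, so $\mathcal B_1$ has order exactly $k$. The other members form a family of order at least $k^2-k$, and they all meet the rest of the path. Continuing in this way gives disjoint vertical paths $P_1,\dots,P_k$ and subfamilies $\mathcal B_1,\dots,\mathcal B_k$ of order $k$, where every member of $\mathcal B_i$ meets $P_i$. In particular, each $P_i$ has at least $k$ nodes.

Choose $i$ with $\mu(P_i)$ minimum. By Menger's theorem, some set $S$ with $|S|=\mu(P_i)<k$ meets all $R$-$V(P_i)$ paths. Each $\mathcal B_j$ has a member that avoids $S$, and all these members lie in one component $C$ of $H'-S$. Thus $C$ meets every $P_j$. As $C$ meets $P_i$, it contains no node of $R$.

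Since $|S|<k$, some $P_j$ avoids $S$ and therefore lies in $C$. Then $S$ meets every $R$-$V(P_j)$ path, and $\mu(P_j)\le|S|=\mu(P_i)\le\mu(P_j)$. So the pair $(P_j,S)$ allows another contraction, a contradiction. □

Apply Lemma 4.2 to $H=G$. As long as it returns a core, delete the nodes of the core and apply it again. Let $A$ be the set of deleted nodes, which we call *hubs*. From now on $H=G-A$, and $H'$ is the graph returned by the last application.

Give each contracted node prize zero and capacity $c'=2t$. Give each original node $v$ capacity $c'_v=\min\{c_v,2t\}$. Subgraphs of $H'$ are called bounded with respect to $\mathbf c'$. A subgraph of $H$ is *thin* if each of its nodes $v$ has degree at most $\min\{c_v,2t\}$. Parts (2) and (3) of Lemma 4.2 give the following two facts.

* The image of a thin subgraph of $H$ is bounded in $H'$ and has the same prize.
* A bounded tree of $H'$ lifts to a thin tree of $H$, inside its preimage, with the same prize.

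### 4.2. Subproblems on the contracted graph

A tree decomposition of width at most $2j+1$ of a graph of tree-width at most $j$ can be found in time $2^{O(j)}n$ [14]. We may therefore fix a nice tree decomposition of $H'$ [5, Chapter 7] whose bags have at most
$$b=8t^2$$
nodes. It is rooted, each bag has at most two children, and distinct nodes of $H'$ have distinct highest bags.

**Lemma 4.3.** *In time $2^{O(t^2\log t)}n^{O(1)}$ one can find a bounded tree of $H'$ of maximum prize. In the same time one can find a bounded forest of $H'$ of maximum prize among those whose components all have prize at least $t$, the empty forest being allowed.*

*Proof.* We use the usual dynamic program for connectivity problems [5, Chapter 7]. A state records which nodes of the bag are used, their current degrees, and their partition into connected pieces of the partial solution. The degrees are at most $2t$. For the tree, the state also records whether a component has been completed. For the forest, it records the prize of each piece, truncated at $t$, and a piece may be completed only if this number is $t$. There are $(bt)^{O(b)}$ states for each bag. □

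The second subproblem concerns small trees that can be attached to hubs. Give each hub $v$ a set of $\lceil c_v/3\rceil$ *slots*. A *twig* is a bounded tree $Q$ of $H'$ with $1\le p(Q)<t$, together with a slot whose hub has a neighbour in the preimage of $V(Q)$. A *system* is a set of disjoint twigs with distinct slots, and its prize is the sum of their prizes. For systems $M$ and $N$, let $M[N]$ be the set of twigs of $M$ that share a node or a slot with some twig of $N$.

**Lemma 4.4.** *In time $2^{O(t^3\log t)}n^{O(1)}$ one can find a system $M$ such that $p(N)\le4p(M[N])$ for every system $N$.*

The proof analyzes a local search by means of separators, as is done for geometric problems in [3, 15]. Improving moves are found by color-coding [1].

*Proof of Lemma 4.4.* Put $s=8bt=64t^3$. Given the current system $M$, define
$$\kappa(N)=p(\text{twigs of }M\text{ sharing a node with }N)+p(\text{twigs of }M\text{ sharing a slot with }N).$$
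Then $p(M[N])\le\kappa(N)\le2p(M[N])$. Start with $M=\emptyset$. While some system $N$ satisfies $|N|\le s$ and $p(N)>\kappa(N)$, replace $M$ by $(M\setminus M[N])\cup N$. Each replacement increases $p(M)$, so there are at most $n^2$ of them.

*Finding a replacement.* By [16], one can construct in time $2^{O(s)}n^{O(1)}$ a family of colorings of the slots with $s$ colors, such that every set of at most $s$ slots gets distinct colors in one of them. Fix a coloring. The *price* of a slot is the prize of the twig of $M$ that occupies it, or zero if there is none. For a node $u$ of $H'$, let $\pi_i(u)$ be the least price of a slot of color $i$ whose hub has a neighbour in the preimage of $u$. Put $\pi_i(u)=\infty$ if there is no such slot.

We have to choose a set $I$ of colors, disjoint bounded trees $Q_i$ with $1\le p(Q_i)<t$ and nodes $u_i\in Q_i$ for $i\in I$, and a set $M_0\subseteq M$ containing every twig that meets some $Q_i$. The aim is to maximize
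$$\sum_{i\in I}\bigl(p(Q_i)-\pi_i(u_i)\bigr)-p(M_0).$$
A replacement exists if and only if this maximum is positive for some coloring in the family.

To compute the maximum, extend the states of Lemma 4.3 as follows.

* For each used node of the bag, record the index of its tree $Q_i$.
* For each node of the bag that lies on a twig of $M$, record a bit telling whether that twig is in $M_0$. These bits must agree along the edges of the twig, and the bit of a used node must be set. The prize of each node whose bit is set is subtracted when the node is forgotten.
* For each color $i$, record the prize of $Q_i$ collected so far, whether $u_i$ has been chosen, and whether $Q_i$ has been completed.

This gives $(bst)^{O(b)}t^{O(s)}=2^{O(t^3\log t)}$ states for each bag.

*The guarantee.* Let $M$ be the final system and let $N$ be any system. The bags that meet a twig form a subtree of the decomposition, which we call its *trace*. If a trace contains an edge of the decomposition, then the twig meets the intersection of the two bags of that edge. So each edge lies in the traces of at most $b$ twigs of $N$ and at most $b$ twigs of $M$.

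Assign each twig of $N$ to the highest bag of its trace. Each bag receives at most one twig. Scan the decomposition upwards, and cut the edge above a bag whenever the remaining subtree at that bag holds at least $4bt$ twigs. Each resulting part holds at most $s$ twigs, and the number $\gamma$ of cut edges satisfies
$$\gamma\le\frac{|N|}{4bt}\le\frac{p(N)}{4bt}.$$

Discard the twigs of $N$ whose traces contain a cut edge. Their total prize is at most $bt\gamma$. The other twigs form systems $N_1,N_2,\dots$, one for each part, and $p(N_i)\le\kappa(N_i)$ because no replacement is possible.

A twig of $M$ shares its slot with at most one $N_i$. If it shares nodes with $j$ of the systems $N_i$, then its trace contains at least $j-1$ cut edges. Hence $\sum_i\kappa(N_i)\le\kappa(N)+bt\gamma$, and
$$p(N)\le\kappa(N)+2bt\gamma\le\kappa(N)+\tfrac12p(N).$$
Therefore $p(N)\le2\kappa(N)\le4p(M[N])$. □

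### 4.3. Algorithm and proof of the theorem

Give each hub a *class* $i\in\{1,2\}$ such that it is a non-crowded node of the tree $K^i$ of its core.

Each twig $Q$ of the system $M$ of Lemma 4.4 is realized in $G$ as follows. Let $v$ be its hub, let $X$ be the preimage of $V(Q)$, and let $u\in X$ be a neighbour of $v$. Lift $Q$ and apply Lemma 2.1 in $G[X]$. This gives a bounded tree $D_Q$ that contains $u$, has spare capacity at $u$, and satisfies
$$\tfrac23p(Q)\le p(D_Q)\le p(Q)<t.\tag{3}$$
Extend $D_Q$ to a spanning tree $\hat D_Q$ of $G[X]$. Both trees are attached to $v$ by the edge $vu$. The trees $\hat D_Q$ are pairwise disjoint and avoid $A$.

> **Algorithm 1:** Construction of three clusterings
>
> **Input:** Graph $G$, capacities $\mathbf c$, prize vector $\mathbf p$, integer $t$.
> **Output:** Clusterings $\mathcal C_1,\mathcal C_2,\mathcal C_3$.
>
> 1. Compute the cores and the graph $H'$ as in Section 4.1, and the system $M$ of Lemma 4.4.
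> 2. For $i=1,2$, let $F_i$ consist of the trees $K^i$ of all cores, with the trees $D_Q$ attached at the hubs of class $i$. Define $\hat F_i$ in the same way from the trees $\hat D_Q$, and root each of its components at a hub.
> 3. Lift the optimal forest of Lemma 4.3 to a thin forest $F_3$ of $H$, and put $\hat F_3=F_3$ with arbitrary roots.
> 4. For $i=1,2,3$, obtain $\mathcal C_i$ from $F_i$ and $\hat F_i$ by Lemma 3.1.

A hub $v$ of class $i$ receives at most $\lceil c_v/3\rceil$ new edges and is not crowded in $K^i$. So $F_1$ and $F_2$ are bounded, and Lemma 3.1 applies to all three forests.

**Proposition 4.5.** *Let $T$ be a bounded tree of $G$, and write $x_i=\operatorname{ex}(\mathcal C_i,T)$. Then*
$$p(T)\le t+19(x_1+x_2)+x_3.$$

*Proof.* Every hub lies in $F_1$ or in $F_2$. If it also lies in $T$, then its prize is part of the exposed value of its cluster. Hence
$$p(T\cap A)\le x_1+x_2.\tag{4}$$

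Root $T$ at a hub if it contains one, and anywhere otherwise. In each component of $T-A$ of positive prize, keep the smallest subtree that contains the top node and all nodes of positive prize. Let $J$ be the union of these subtrees. It is thin by Lemma 4.2(1), so its image in $H'$ is bounded.

Call a component of this image *heavy* if its prize is at least $t$, and *light* otherwise. Let $J_{\rm h}$ and $J_{\rm l}$ be the corresponding parts of $J$. Then
$$p(T)=p(T\cap A)+p(J_{\rm h})+p(J_{\rm l}).$$

*Heavy components.* Modify each cluster of $\mathcal C_3$ that $T$ meets. If its center lies in $T$, delete the whole cluster. Otherwise delete the branches that $T$ meets, and delete the remainder too if its prize is now less than $t$. Let $F^-$ be the disjoint union of what is left of all the clusters. This forest is thin and avoids $T$. Its components have prize at least $t$, and $p(F^-)\ge p(F_3)-x_3$.

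The graph $F^-\cup J_{\rm h}$ is thin, and every component of its image has prize at least $t$. Spanning trees of these components form a feasible solution of the forest problem in Lemma 4.3. Therefore $p(F^-)+p(J_{\rm h})\le p(F_3)$, and
$$p(J_{\rm h})\le x_3.\tag{5}$$

*Light components.* If $T$ contains no hub, then $J$ is connected or empty, and $p(J_{\rm l})<t$. Suppose now that $T$ contains a hub. For each light component, choose one subtree of $J$ that maps into it, and assign the component to the parent in $T$ of the top node of that subtree. This parent is a hub of $T$.

A hub $v$ receives at most $c_v$ components. Keep the $\lceil c_v/3\rceil$ most valuable ones, or all of them if there are fewer, and give them distinct slots at $v$. Their spanning trees form a system $N$, and Lemma 4.4 gives
$$p(J_{\rm l})\le3p(N)\le12p(M[N]).$$

Consider a twig $Q\in M[N]$ whose hub $v$ has class $i$. Either $v$ lies in $T$, or $T$ meets $\hat D_Q$. By (3) and Lemma 3.1, $\hat D_Q$ and $v$ lie in one cluster of $\mathcal C_i$, and $T$ meets this cluster. Let $z$ be its center. There are four cases.

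* If $z$ lies in $T$, then the whole cluster is exposed.
* If $z=v$ and $z$ is not in $T$, then $\hat D_Q$ is a branch that $T$ meets.
* If $z$ lies neither in $T$ nor in $\hat D_Q\cup\{v\}$, then $\hat D_Q$ and $v$ lie in a single branch, which $T$ meets.
* Otherwise $z$ lies in $\hat D_Q$. This happens for at most one twig in each cluster, and $p(D_Q)<t$.

In the first three cases $p(D_Q)$ is part of the exposed value. In the last case it is covered by the additional term $t$ of the cluster. The trees $D_Q$ are disjoint, so $\sum_{Q\in M[N]}p(D_Q)\le x_1+x_2$. By (3), $p(M[N])\le\frac32(x_1+x_2)$. Whether or not $T$ contains a hub, we obtain
$$p(J_{\rm l})\le t+18(x_1+x_2).\tag{6}$$
Adding (4), (5) and (6) completes the proof. □

*Proof of Theorem 4.1.* Run Algorithm 1, which takes the stated time. Let $\mathbf p'$ be the componentwise maximum of $\mathbf p^{\mathcal C_1}$, $\mathbf p^{\mathcal C_2}$ and $\mathbf p^{\mathcal C_3}$. It is a prize vector.

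If $\mathbf p'=\mathbf 0$, then no core was found and $H=G$. An optimal tree can be pruned until it is thin, by Lemma 4.2(1), and its image is then connected and bounded in $H'$. So the optimal tree of Lemma 4.3 lifts to a bounded tree of prize $\tau(\mathbf p)$.

Suppose that $\mathbf p'\ne\mathbf 0$. Condition (1) of the theorem follows from inequality (1). Proposition 4.5 and Lemma 3.3 give
$$\tau(\mathbf p)\le t+39\cdot6t\,\tau(\mathbf p')\le235\,t\,\tau(\mathbf p'),$$
because $\tau(\mathbf p')\ge1$. Finally, every bounded tree $T$ satisfies $p^{\mathcal C_i}(T)\ge p'(T)/3$ for some $i$, and Lemma 3.2 applied to $\mathcal C_i$ gives condition (3). □

## 5. Approximation algorithms

### 5.1. On node prizes

**Theorem 5.1.** *Under Assumption 1, for every prize vector $\mathbf p$ and every integer $t\ge9$, a bounded tree of prize at least $\tau(\mathbf p)/n^{60/\log t}$ can be found deterministically in time $2^{O(t^3\log t)}n^{O(1)}$. In particular, MBT, and the MBDRT problem with all capacities at least three, have polynomial-time algorithms with ratio $n^{O(1/\log\log n)}$.*

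*Proof.* Put $\mathbf p^0=\mathbf p$. Apply Theorem 4.1 repeatedly, obtaining nonzero vectors $\mathbf p^1,\dots,\mathbf p^\ell$, until it returns an optimal tree for $\mathbf p^\ell$. Since $t/3\ge\sqrt t$, each round divides the total prize by at least $\sqrt t$. As $p(V)\le n^2$, we get $\ell\le4\log n/\log t$.

Convert the tree back through the rounds by condition (3) of Theorem 4.1. By condition (2), each round multiplies the ratio by at most $235\cdot135<2^{15}$. The final ratio is therefore at most $2^{15\ell}\le n^{60/\log t}$.

For $t=\max\{9,\lfloor(\log n)^{1/4}\rfloor\}$, the time is polynomial and the ratio is $n^{O(1/\log\log n)}$. Taking $\mathbf p=\mathbf 1$ gives the result for MBT. Applying Lemma 2.1 with $u=r$ gives it for the MBDRT problem, at the cost of a further factor $3/2$. □

### 5.2. On edge weights

**Theorem 5.2.** *Under Assumption 1, for nonnegative rational edge weights and every integer $t\ge9$, MWBDRTP and MDBCS have deterministic algorithms with ratio $54(1+\ln|E|)\,n^{60/\log t}$, whose running time is $2^{O(t^3\log t)}$ times a polynomial in the input size. In particular, both have polynomial-time algorithms with ratio $n^{O(1/\log\log n)}$.*

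*Proof.* Let $T^*$ be an optimal solution, of weight $W$. For an edge weight $\lambda$, let $E_\lambda$ be the set of edges of weight at least $\lambda$. Sorting the edges of $T^*$ by weight and using the harmonic sum shows that some $\lambda$ satisfies
$$\lambda\,|E_\lambda\cap E(T^*)|\ge W/(1+\ln|E|).\tag{7}$$
We try all values of $\lambda$ and keep the best result.

Let $B$ be an inclusion-wise maximal bounded subset of $E_\lambda$. For MWBDRTP, take instead a maximal subset that is both bounded and acyclic. Put $p_v=\deg_B(v)$, which defines a prize vector.

The following count is the one used for greedy forests in [21]. At most $p(T^*)$ edges of $T^*$ have an end $v$ with $p_v=c_v$. For MDBCS, every other edge of $E_\lambda\cap E(T^*)$ lies in $B$, so there are at most $p(T^*)$ of them. For MWBDRTP, every other such edge lies in $B$ or closes a cycle with $B$, so both its ends have positive prize. Charging it to the end farther from the root gives the same bound. Hence
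$$|E_\lambda\cap E(T^*)|\le2p(T^*)\le2\tau(\mathbf p).\tag{8}$$

Let $T$ be the tree given by Theorem 5.1. Let $B_T$ be the set of edges of $B$ with an end in $T$, and put $k=|B_T|\ge p(T)/2$. Delete leaves of $T$ for as long as every edge of $B_T$ keeps an end in $T$. If one node remains, then $B_T$ is a bounded star with $k$ edges. Otherwise let $L$ be the number of leaves. We form two bounded connected subgraphs.

For the first, note that each leaf is incident with an edge of $B_T$ whose other end is outside $T$, since the leaf could not be deleted. Adding one such edge for each leaf gives a bounded connected subgraph with at least $L$ edges of $B$.

For the second, note that at most $4L$ edges of $B_T$ have a crowded end, by Lemma 2.2. Among the other edges of $B_T$, choose a maximal subset $B'$ with $\deg_{B'}(v)\le\lceil c_v/3\rceil$ for all $v$. Each rejected edge has an end $v$ at which this bound is tight. At most $c_v-\lceil c_v/3\rceil\le2\deg_{B'}(v)$ edges are rejected at such a node. So at most $4|B'|$ edges are rejected in total, and $|B'|\ge(k-4L)/5$. The graph $T+B'$ is bounded and connected.

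In all cases we have a bounded connected subgraph with at least $k/9$ edges of $B$, because $\max\{L,(k-4L)/5\}\ge k/9$. For MDBCS we return it. For MWBDRTP these edges are acyclic, so we extend them to a spanning tree of the subgraph and apply Lemma 2.1 with $u=r$. The weight obtained is at least
$$\frac23\cdot\frac{\lambda k}{9}\ \ge\ \frac{\lambda\,\tau(\mathbf p)}{27\,n^{60/\log t}}.$$
Together with (7) and (8), this proves the ratio. The choice of $t$ in Theorem 5.1 gives the last statement. □

## 6. Hardness of approximation

**Theorem 6.1.** *Fix $d\ge3$ and suppose that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is a $\delta>0$ such that no deterministic polynomial-time algorithm has ratio $n^{\delta/\log\log n}$ for the MBDRT problem, for MWBDRTP, or for MDBCS, even with unit weights and $c_v=d$ for all $v$. For $d=3$ the same holds for MBT.*

The proof amplifies a constant gap by a graph product, a method introduced for Longest Path in [10] and adapted to the present problems in [2, 4]. A bound of the same order was proved for directed acyclic graphs in [4]. Our basic gadget adapts the NP-hardness reduction of [11], and it uses pendant nodes to consume capacity as in [4].

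We rely on the following result [7]. Consider formulas with three distinct variables in each clause and five occurrences of each variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses. We call the latter formulas *far from satisfiable*.

Given such a formula with $m$ clauses and $\nu=3m/5$ variables, build a graph $\Gamma$ as follows.

* Take a path $r,a_1,\dots,a_\nu$, and join a *selector* $y_i$ to each $a_i$.
* For each of the two literals $\ell$ of variable $i$, take a path $P_\ell$ on five nodes and join its first node to $y_i$.
* For each clause, take a *clause node*. For each literal $\ell$ of the clause, join it to a node of $P_\ell$ that no other clause uses.
* Attach $d-2$ pendant *terminals* to each selector and $d-1$ to each clause node.

All capacities equal $d$. Let $k\le2dm$ be the number of terminals, and put $\theta=\varepsilon_0/(30d)$.

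**Lemma 6.2.** *If the formula is satisfiable, then some bounded tree of $\Gamma$ contains $r$ and all $k$ terminals. If it is far from satisfiable and $m$ is large enough, then every bounded tree of $\Gamma$ contains at most $(1-\theta)k$ terminals.*

*Proof.* Given a satisfying assignment, take the path from $r$ to $a_\nu$, all selectors, and the paths of the true literals. Attach each clause node to one true literal, and add all terminals. This tree is bounded.

Now suppose that the formula is far from satisfiable, and let a bounded tree $T$ miss $g$ terminals. The *gadget* of a variable consists of its selector, its two paths, its five clause nodes, and their terminals. It has $6d+9$ nodes. We may assume that $T$ has more nodes than this, since otherwise the claim is clear for large $m$.

Call a selector or a clause node *full* if $T$ contains all its terminals. Apart from the edges to its terminals, a full selector has at most two edges in $T$, and a full clause node has exactly one. Call a variable *good* if its selector and its five clause nodes are full. At most $3g$ variables are not good.

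For a good variable, declare its literal $\ell$ true if $T$ uses the edge between the selector and $P_\ell$. If both literals were true, then $T$ could leave the gadget neither through the selector nor through a clause node, which contradicts the size of $T$. So these choices extend to an assignment.

Consider a clause whose three variables are good. Its node is joined in $T$ to some path $P_\ell$. The tree must use the edge between $P_\ell$ and the selector, since otherwise it would again be confined to a gadget. So the clause is satisfied. It follows that at most $15g$ clauses are falsified, and hence $g\ge\varepsilon_0m/15\ge\theta k$. □

*Proof of Theorem 6.1.* Let $\sigma=|V(\Gamma)|=O(m)$ and $\Gamma_1=\Gamma$. Obtain $\Gamma_h$ from $\Gamma$ by identifying each terminal with the root of its own copy of $\Gamma_{h-1}$. All capacities remain equal to $d$. The number $n$ of nodes of $\Gamma_h$ satisfies $k^h\le n\le\sigma^h$.

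If the formula is satisfiable, use the tree of Lemma 6.2 in every copy of $\Gamma$. Identified nodes get degree two. We obtain a bounded rooted tree with at least $k^h$ edges.

If the formula is far from satisfiable, let $n_h$ be the largest number of nodes in a bounded tree of $\Gamma_h$. Such a tree either lies in one copy of $\Gamma_{h-1}$, or meets the top copy of $\Gamma$ in a bounded tree. In the second case it meets at most $(1-\theta)k$ copies of $\Gamma_{h-1}$, each in a bounded tree. Hence $n_h\le\sigma+(1-\theta)k\,n_{h-1}$, which gives
$$n_h\le\sigma h\,(1-\theta)^hk^h.$$
A bounded connected subgraph has at most $n_h$ nodes and at most $dn_h$ edges. For each of the problems, the optimal values in the two cases therefore differ by a factor of at least
$$2^{\theta h}/(d\sigma h).\tag{9}$$

Suppose that one of the problems has a polynomial-time algorithm with ratio $n^{\delta/\log\log n}$ for every $\delta>0$. Fix $\alpha\in(0,1)$, and take $h=\lceil m^\alpha\rceil$ and $\delta=\alpha\theta/4$. For large $m$ we have $\log n\le2h\log m$ and $\log\log n\ge\log h\ge\alpha\log m$. The ratio on $\Gamma_h$ is then at most $2^{2\delta h/\alpha}=2^{\theta h/2}$, which is smaller than (9) for large $m$.

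So the two kinds of formulas can be distinguished in time $n^{O(1)}=2^{O(m^\alpha\log m)}$. Since $\alpha$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

## 7. Concluding remarks

For nonnegative weights and capacities at least three, the best polynomial-time ratio for MWBDRTP is $n^{\Theta(1/\log\log n)}$, provided that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. The same holds for the MBDRT problem, for undirected MBT, and for MDBCS. The upper bound needs no complexity assumption. It is an asymptotic result, and its constants are far too large for practical use.

Theorem 5.1 also trades time for quality. With $t=\max\{9,\lceil n^\varepsilon\rceil\}$ it gives the constant ratio $2^{60/\varepsilon}$ for MBT in time $2^{n^{O(\varepsilon)}}$.

Three cases remain outside the reach of these arguments. First, a node of capacity two on a path has no room for an additional branch, and such room is used in Lemmas 3.2, 3.3 and 4.2. An extension to these nodes would give a subpolynomial ratio for Longest Path. Second, a node of capacity one can only be a leaf, and when it has several neighbours it makes the objective a coverage function. It would be interesting to know whether coarsening extends to such objectives. Third, the packing problem of [11, 12], in which several rooted trees share the capacities, would require dividing the capacities among the trees at every round.
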